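\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{Maximum Weighted Edge Biclique with Light Negative Edges:
Tight Bounds under ETH and SSEH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted Edge Biclique with Light Negative Edges}
\institute{}
\maketitle

\begin{abstract}
In the $\{-1,t\}$-{\it maximum weighted edge biclique} problem, each edge of
a complete bipartite graph weighs $-1$ or $t$, and a heaviest biclique is
sought. Let $\eta$ be the size of the larger side. Tan proved the problem hard
to approximate for $t\le\eta^{1/2-\delta}$ unless $\mathsf{RP=NP}$, and
remarked that it is easy once $t$ has order $\eta$. We determine where the
hardness ends. We solve the problem exactly in polynomial time when
$t\ge\eta-O(\sqrt{\eta\log\eta})$. Conversely, let $t\ge\eta^{\epsilon}$ be an
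efficiently computable function of $\eta$. The problem is $\mathsf{NP}$-hard
if $t\le\eta-\eta^{1/2+\epsilon}$, and under the Exponential Time Hypothesis
(ETH) it has no polynomial time algorithm if
$t=\eta-\omega(\sqrt{\eta\log\eta})$. We also determine the approximability
just inside the hard range. For $t=\lfloor\eta/c\rfloor$ with $c$ a large
constant, the best ratio achievable in randomized polynomial time is
$\Theta(c/\log^2c)$, assuming the Small Set Expansion Hypothesis (SSEH) and
$\mathsf{RP\ne NP}$.
\end{abstract}

\section{Introduction}

Let $G=(V_1,V_2,E)$ be a bipartite graph. We call the vertices of $V_1$
{\it rows} and those of $V_2$ {\it columns}. A common way to find a bicluster
in $G$ is to choose rows and columns so as to maximize a score that rewards
each edge between them and penalizes each missing edge. The SAMBA model for
gene expression data \cite{TSS02} is an example. Tan \cite{Tan08} formalized
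this task as {\it maximum weighted edge biclique}. We study the following
case.

\begin{definition}
{\bf $\{-1,t\}$-Maximum Weighted Edge Biclique ($\{-1,t\}$-MWEB)}

\noindent{\bf Instance:} A bipartite graph $G=(V_1,V_2,E)$. Let
$\eta=\max\{|V_1|,|V_2|\}$. A pair in $V_1\times V_2$ has weight $t$, a
positive integer that may depend on $\eta$, if it is in $E$. Otherwise it has
weight $-1$.

\noindent{\bf Question:} Find $A\subseteq V_1$ and $B\subseteq V_2$ that
maximize the weight of $A\times B$.
\end{definition}

Throughout, $q=t+1$, ``edge'' means a member of $E$, and $e(A,B)$ is the
number of edges in $A\times B$. The weight of $A\times B$ is $q\,\Phi(A,B)$,
where
$$\Phi(A,B)=e(A,B)-\frac{|A||B|}{q}.$$
For fixed $q$, adding isolated vertices does not change the maximum of $\Phi$.
Large $t$ corresponds to sparse data. For instance, the log-likelihood ratio
of edge probability $2p$ against $p=\Theta(1/\eta)$ rewards an edge
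$\Theta(\eta)$ times as much as it penalizes a missing one.

Earlier work concerns heavier penalties. Forbidding missing edges altogether
gives maximum edge biclique, which is $\mathsf{NP}$-hard \cite{Pee03} and has
no $\eta^{1-\epsilon}$-approximation under SSEH and $\mathsf{RP\ne NP}$
\cite{Man18}. Tan \cite{Tan08} showed that for $t\le\eta^{1/2-\delta}$ some
polynomial approximation ratio is unattainable unless $\mathsf{RP=NP}$. Gillis
and Vavasis \cite{GV18} proved $\mathsf{NP}$-hardness for $t=1$. Tan's first
open question asks how far the range of hard weights extends. It treats a
weight ratio of order $\eta$ as the easy end, on the ground that the whole
graph is then optimal. This is not so. If $t=\eta$ is even and $G$ is a
perfect matching, the whole graph weighs $\eta$, while half of the matching
spans a biclique of weight more than $\eta^2/4$.

Our main contribution is to locate the easy end. We give an exact algorithm
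with running time $2^{O(k^2/\eta)}$ times a polynomial, where
$k=\max\{0,\eta-t\}$ (Theorem~\ref{thm:exactalg}). This is polynomial for
$k=O(\sqrt{\eta\log\eta})$. For efficiently computable $t\ge\eta^\epsilon$ we
prove $\mathsf{NP}$-hardness when $k\ge\eta^{1/2+\epsilon}$, and we rule out
polynomial time under ETH when $k=\omega(\sqrt{\eta\log\eta})$
(Theorem~\ref{thm:exacthard}). In particular, $t=\lfloor\eta/c\rfloor$ is
$\mathsf{NP}$-hard for every rational constant $c>1$. For large constant $c$
we then show that the optimal approximation ratio is $\Theta(c/\log^2c)$. The
lower bound assumes SSEH and $\mathsf{RP\ne NP}$ (Theorem~\ref{thm:apxhard}),
and the algorithm is randomized (Theorem~\ref{thm:apxalg}).

We know of no earlier hardness result for $t=\Theta(\eta)$. The non-bipartite
analogue of $\Phi$ defines the optimal quasi-clique problem, which Konar and
Sidiropoulos \cite{KS24} proved $\mathsf{NP}$-hard. Closest in spirit to our
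threshold is the work of Holzapfel {\it et al.} \cite{HKMT06}, which follows
Feige and Seltser \cite{FS97}. They show that finding a subgraph of a
prescribed size $s$ is easy for average degree $2+O(1/s)$ and
$\mathsf{NP}$-hard for average degree $2+\Omega(s^{\epsilon-1})$. We too work
with subgraphs of average degree close to two. In our problem no size is
prescribed, so all constraints must be enforced by the term $|A||B|/q$. A
ratio of the form $d/\log^2d$ is familiar from the hardness of independent set
in graphs of degree $d$ \cite{AKS11}. Other borrowed tools are credited where
they are used.

Sect.~2 proves the lower bound for exact algorithms and Sect.~3 the lower
bound for approximation. Sect.~4 gives the two matching algorithms. The last
section lists open questions.

\section{Solving $\{-1,t\}$-MWEB Exactly is Hard}

We use the $\mathsf{NP}$-hardness of CLIQUE and one consequence of ETH. The
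bound on the number of edges in it is obtained by adding isolated vertices to
a sparse instance.

\begin{lemma}\label{lem:eth}{\bf (\cite{IPZ01})}
Under ETH there is $\delta_0>0$ such that 3-colorability of graphs with $N$
vertices and at most $N$ edges cannot be decided in time $O(2^{\delta_0N})$.
\end{lemma}

\subsection{A Technical Lemma}

Both reductions pass through the following problem.

\begin{definition}{\bf (Closed Subset Sum)}

\noindent{\bf Instance:} Elements $1,\dots,m$, where element $i$ has an
integer weight $w_i\ge0$ and two outgoing arcs, possibly parallel, with heads
in $\{0,\dots,m\}\setminus\{i\}$; integers $U\ge\max\{1,\sum_iw_i\}$,
$0\le r\le m$ and $0\le T\le U$.

\noindent{\bf Question:} Call $S\subseteq\{1,\dots,m\}$ closed if every arc
with tail in $S$ has its head in $S\cup\{0\}$. Is there a closed set of size
$r$ and weight $T$?
\end{definition}

The point of the next lemma is that the number of vertices in excess of $q$
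grows only as $\sqrt m$ and does not depend on $U$.

\begin{lemma}\label{lem:tech}
Given an instance of Closed Subset Sum and an integer $q\ge(300mU)^3$, one can
construct in time $poly(q)$ a number $\Phi_0$ and a bipartite graph with at
most $q+60\sqrt{mq}$ vertices on each side, such that $\max\Phi\ge\Phi_0$ if
and only if the answer to the instance is yes.
\end{lemma}

\begin{proof}
Put $\ell=\lfloor\sqrt{q/m}/20\rfloor$, $h=\lfloor q/(2\ell+1)\rfloor$ and
$\gamma=h/q$. We have $\ell\ge\sqrt{q/m}/40$, $q\ge400m\ell^2$ and
$q/(4\ell)\le h\le q/(2\ell)$. Hence
$$\ell\ge100mU,\qquad 100m\ell\le h\le20\sqrt{mq},\qquad
\gamma\le\frac1{200U}.$$

\paragraph{The graph.}
The intended solution has $\alpha=q+2h$ rows and $\beta=q-h$ columns. Start
with a complete bipartite graph, the {\it base}, having
$$\alpha_0=\alpha-(2\ell-1)r-2T\ \mbox{ rows and }\
\beta_0=\beta-2\ell r-T\ \mbox{ columns.}$$
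Name one of its rows $z_0$, and add a new row $z_i$ for each element $i$. Give
one arc leaving $i$ the weight $w_i$, and the other the weight $0$.

For an arc $i\to i'$ of weight $\omega$, join $z_i$ to $z_{i'}$ by a new path
with $\ell+\omega$ inner columns and $\ell+\omega-1$ inner rows. Attach
$\omega$ new rows as leaves to a middle column of the path. The inner vertices
and the leaves form the {\it chain} of the arc. A chain has $\ell-1+2\omega$
rows and $\ell+\omega$ columns, and it meets one more edge than it has
vertices.

Each side has at most $3m\ell\le0.03h$ vertices outside the base. The numbers
$\alpha-\alpha_0$ and $\beta-\beta_0$ also lie in $[0,0.03h]$. So each side
has at most $q+3h\le q+60\sqrt{mq}$ vertices, and there are fewer than $q$
columns.

\paragraph{The shape of an optimal solution.}
Let $(A,B)$ be optimal. The sides of the base and of the whole graph have
sizes in $[0.99q,1.02q]$, and at most $q$ edges lie outside the base. The base
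alone has value at least $0.9q^2$. Hence $(A,B)$ contains at least $q/2$ base
rows and $q/2$ base columns. Adding a missing base vertex would then gain at
least $q/2-1.02>0$, so $(A,B)$ contains the base. Since $0<|B|<q$, it contains
a leaf exactly when it contains the neighbor of that leaf.

Let $Z$ be a set of $x$ rows and $y$ columns of the solution that is disjoint
from the base and meets $f$ edges of the solution. Removing $Z$ changes $\Phi$
by
\begin{equation}\label{eq:remove}
-f+\frac{x(|B|-y)+y|A|}{q}\ \ge\ (x+y-f)+\gamma(1.9y-1.1x).
\end{equation}
Suppose that the solution meets some chain but does not contain the whole path
of that arc, ends included. Let $Z$ be a connected component of its
intersection with the chain. Then $Z$ is a tree, and at most one edge joins it
to the rest of the solution.
\begin{itemize}
\item If there is no such edge, then $x+y-f=1$ and $x\le y+1+U$. So
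(\ref{eq:remove}) is at least $1-1.1\gamma(1+U)>0$.
\item If there is one, then $x+y-f=0$ and $Z$ contains the first or last
column of the path. If $Z$ misses the middle column, then $x\le y$. Otherwise
$y\ge\ell/2$ and $x\le y+U\le1.1y$. Again (\ref{eq:remove}) is positive.
\end{itemize}
Both cases contradict optimality. So an optimal solution consists of the base,
the rows $z_i$ for $i$ in some set $S$, and the full chains of some set $F$ of
arcs with both ends in $S\cup\{0\}$.

\paragraph{The value of such a solution.}
Write $|S|=r+j$ and $|F|=2|S|-u$, and let $F$ have weight $T+d$. Then
$0\le u\le2m$. Moreover $u=0$ exactly when $S$ is closed and $F$ consists of
all arcs with tail in $S$. Put
$$X=|A|-\alpha=(2\ell-1)j-(\ell-1)u+2d,\qquad
Y=|B|-\beta=2\ell j-\ell u+d.$$
Expanding $|A||B|$ around $(\alpha,\beta)$ gives
$$\Phi=\bigl[e(A,B)-(1-\gamma)|A|-(1+2\gamma)|B|\bigr]
+\frac{\alpha\beta}q-\frac{XY}q.$$
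The base contributes a known constant $C_0$ to the bracket. Each $z_i$ with
$i\in S$ contributes $\gamma-1$. Each chain contributes $1-\gamma(\ell+1)$,
whatever its weight, and this is at least $1/3$. Let
$\epsilon_0=1-\gamma(2\ell+1)$, which lies in $[0,2\ell/q]$, and define
$\Phi_0=C_0+\alpha\beta/q+r\epsilon_0$. Then
$$\Phi-\Phi_0=j\epsilon_0-u\bigl(1-\gamma(\ell+1)\bigr)-\frac{XY}q.$$
\begin{itemize}
\item Let $u\ge1$. As $|X-Y|=|u+d-j|\le4mU$, we have
$-XY\le(X-Y)^2/4\le4m^2U^2$. Thus
$\Phi-\Phi_0\le(2m\ell+4m^2U^2)/q-1/3<0$.
\item Let $u=0$ and $j\ne0$. Then $X$ and $Y$ have the sign of $j$ and
absolute value at least $\ell|j|$. Thus
$\Phi-\Phi_0\le(2\ell|j|-\ell^2j^2)/q<0$.
\item Let $u=j=0$. Then $\Phi-\Phi_0=-2d^2/q$.
\end{itemize}
Therefore $\max\Phi\ge\Phi_0$ if and only if $u=j=d=0$ is possible, that is,
if and only if there is a closed set of size $r$ and weight $T$. \qed
\end{proof}

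\subsection{$\{-1,t\}$-MWEB for $t=\eta-\omega(\sqrt{\eta\log\eta})$}

\begin{theorem}\label{thm:exacthard}
Fix $\epsilon\in(0,1/2)$. Let $t=t(\eta)$ be computable in time $poly(\eta)$,
with $t\ge\eta^\epsilon$ for all large $\eta$.

1. If $t\le\eta-\eta^{1/2+\epsilon}$ for all large $\eta$, then
$\{-1,t\}$-MWEB is $\mathsf{NP}$-hard.

2. If $(\eta-t)/\sqrt{\eta\log\eta}\to\infty$, then $\{-1,t\}$-MWEB has no
polynomial time algorithm unless ETH fails.
\end{theorem}

\begin{proof}
Given an instance of Closed Subset Sum, set
$\eta=\lceil(300mU)^{3/\epsilon}\rceil$ and $q=t(\eta)+1$. For all but
finitely many instances $q\ge(300mU)^3$, so Lemma~\ref{lem:tech} applies. If
\begin{equation}\label{eq:room}
\eta-t\ge61\sqrt{m\eta},
\end{equation}
then the graph of the lemma has at most $\eta$ vertices on each side. Padding
it with isolated vertices gives an equivalent instance of $\{-1,t\}$-MWEB in
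time $poly(\eta)$.

1. We reduce from finding a clique of size $s$. Each vertex becomes an element
of weight $1$ with both arcs to $0$. Each edge becomes an element of weight
$0$ with arcs to its two ends. Set $U=m$, $T=s$ and $r=s+\binom s2$; if $r>m$
the answer is no. The closed sets sought are exactly the cliques of size $s$.
Here $\eta=poly(m)$, and (\ref{eq:room}) holds because
$\eta^\epsilon\ge61\sqrt m$.

2. Take a graph with $N$ vertices and $N'\le N$ edges, and fix a large
constant $g$. Split the vertices into $s=\lceil N/g\rceil$ groups of size at
most $g$, numbered $0,\dots,s-1$. Create two kinds of elements.
\begin{itemize}
\item For each group $i$ and each map $\chi$ from it to three colors, create a
{\it color element} $(i,\chi)$ with both arcs to $0$.
\item For each edge $vv'$, with $v$ in group $i$ and $v'$ in group $i'$, and
each pair $(i,\chi),(i',\chi')$ with $\chi(v)\ne\chi'(v')$, create an element
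of weight $0$ with arcs to these two color elements, which may coincide.
\end{itemize}
There are $m\le2\cdot9^gN$ elements. Let $W=m2^s$ and give $(i,\chi)$ the
weight $W+2^i$. Set $U=2mW$, $T=sW+2^s-1$ and $r=s+N'$.

A set of weight $T$ has exactly $s$ color elements, and their terms $2^i$ add
up to $2^s-1$. A sum of $s$ powers of two has $s$ ones in binary only if the
powers are distinct. So a set has weight $T$ exactly when it has one color
element from each group, which defines a coloring. If the set is closed, it
can contain one further element for each properly colored edge, and no others.
Hence the answer is yes if and only if the graph is 3-colorable.

For large $N$ we have $N/g\le\log_2\eta\le4N/(\epsilon g)$. Thus
$m\le2g9^g\log_2\eta$, and the hypothesis gives (\ref{eq:room}) for large $N$.
A polynomial time algorithm would therefore decide 3-colorability in time
$2^{O(N/g)}$, where the constant in the exponent does not depend on $g$. For
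large $g$ this contradicts Lemma~\ref{lem:eth}. \qed
\end{proof}

\section{Approximating $\{-1,\lfloor\eta/c\rfloor\}$-MWEB is Hard}

Let $P$ be the random walk matrix of a regular weighted graph on a vertex set
$V$. Inner products and norms of functions on $V$ refer to the uniform
probability measure $\mu$. SSEH was proposed in \cite{RS10}. We use an
equivalent form due to Raghavendra, Steurer and Tulsiani
\cite[App.~A.2]{RST12}; see also \cite[Conj.~8]{Man18}.

\begin{lemma}\label{lem:sse}{\bf (\cite{RST12})}
Under SSEH, for every $\zeta\in(0,1/4)$ there is $\delta>0$ such that it is
$\mathsf{NP}$-hard to distinguish the following cases.

{\bf Yes:} Some $S$ with $\mu(S)=\delta$ has
$\langle1_S,P1_S\rangle\ge(1-\zeta)\delta$.

{\bf No:} Every $S$ with $\zeta\delta\le\mu(S)\le\delta/\zeta$ has
$\langle1_S,P1_S\rangle\le\zeta\mu(S)$.
\end{lemma}

Here $\delta<\zeta$, since otherwise $S=V$ would exclude the No case.

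\subsection{A Product Distribution}

Fix a large constant $c$ and put $\rho=1/\ln c$. We will choose
$\zeta\le2^{-11}\rho$ depending only on $c$. Let
$R=\lfloor2^{-11}\rho/\delta\rfloor$ and $\lambda=R\delta$, so that
$2^{-12}\rho\le\lambda\le2^{-11}\rho$.

\begin{definition}{\bf (Distribution $\mathcal D$ on
$V^{2R}\times V^{2R}$)}
Generate $(x,y)$ as follows, making all choices independently. For $i\le R$,
choose $u_i\in V$ uniformly. Let $v_i=u_i$ with probability $\rho$, and
otherwise choose $v_i$ uniformly. Obtain $x_i$ from $u_i$, and $y_i$ from
$v_i$, by one step of $P$. For $R<i\le2R$, choose $x_i$ and $y_i$ uniformly.
Finally apply a random permutation to the coordinates of $x$, and another to
those of $y$.
\end{definition}

Both marginals of $\mathcal D$ are uniform. Randomly permuted tuples come from
\cite{RS10,RST12}, and the idea that they make No instances behave like
Gaussian noise is from \cite{RST12}. We need the small correlation $\rho$ to
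be correct up to a constant factor, so we give a direct analysis. It uses the
coordinate-by-coordinate Taylor expansion of De, Mossel and Neeman
\cite{DMN13}.

\begin{lemma}\label{lem:third}
Let $\epsilon\in(0,1)$, and let $\zeta$ be small enough in terms of $c$ and
$\epsilon$. In the No case, every $h:V\to[-1,1]$ with $\|h\|_2^2\le1/R$
satisfies $\|Ph\|_3^3\le2\epsilon/R$.
\end{lemma}

\begin{proof}
Let $S=\{|h|>\epsilon/2\}$ and $T=\{|Ph|>\epsilon\}$. Then
$\mu(S\cup T)\le5/(\epsilon^2R)$, which is at most $\delta/\zeta$ if
$\zeta\le2^{-12}\rho\epsilon^2/5$. On $T$ we have $P1_S\ge\epsilon/2$. Hence
$$\frac\epsilon2\,\mu(T)\le\langle1_{S\cup T},P1_{S\cup T}\rangle
\le\zeta\bigl(\mu(S\cup T)+\delta\bigr)\le\frac{6\zeta}{\epsilon^2R},$$
where the term $\zeta\delta$ covers the case $\mu(S\cup T)<\zeta\delta$. If
$\zeta\le\epsilon^4/12$, this gives $\mu(T)\le\epsilon/R$. Finally,
$\|Ph\|_3^3\le\epsilon\|Ph\|_2^2+\mu(T)$. \qed
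\end{proof}

\begin{lemma}\label{lem:sound}
Let $\zeta$ be small enough in terms of $c$. In the No case, all functions
$f,g:V^{2R}\to[0,1]$ satisfy
$$\E_{\mathcal D}[f(x)g(y)]\le8\,\E f\,\E g+24/c.$$
\end{lemma}

\begin{proof}
By averaging over permutations, we may assume that $f$ and $g$ are symmetric
and omit the last step of $\mathcal D$. Let $\mathcal F_i$ be generated by the
pairs $(u_j,v_j)$ with $j\le i$. Put $F_i=\E[f(x)\mid\mathcal F_i]$ and
$G_i=\E[g(y)\mid\mathcal F_i]$. Given $\mathcal F_R$, the tuples $x$ and $y$
are independent, so we must bound $\E[F_RG_R]$.

Fix $i\le R$ and condition on $\mathcal F_{i-1}$. The coordinates of $x$ are
then independent, and $x_i,\dots,x_{2R}$ are uniform. Let
$$h(z)=\E[f(x)\mid\mathcal F_{i-1},x_i=z]-F_{i-1}.$$
Then $h$ has mean zero, $|h|\le1$, and $F_i-F_{i-1}=(Ph)(u_i)$. By symmetry,
for every $j\ge i$ the variable $h(x_j)$ is the orthogonal projection of
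$f(x)$ onto the mean-zero functions of $x_j$. These subspaces are mutually
orthogonal and there are more than $R$ of them. Bessel's inequality gives
$\|h\|_2^2\le1/R$. By Lemma~\ref{lem:third},
\begin{equation}\label{eq:third}
\E\bigl[|F_i-F_{i-1}|^3\mid\mathcal F_{i-1}\bigr]\le2\epsilon/R,
\end{equation}
and the same holds for $G_i$.

Let $\tau=1/(1+\rho)$ and $J(a,b)=\bigl((a+1/c)(b+1/c)\bigr)^\tau$ on
$[0,1]^2$. Expand $J(F_i,G_i)$ around $(F_{i-1},G_{i-1})$. The linear term has
conditional mean zero. Since $\tau-1=-\tau\rho$, the quadratic term is
$$\frac{\tau^2}2J(F_{i-1},G_{i-1})
\bigl(2\phi\psi-\rho\phi^2-\rho\psi^2\bigr),\qquad
\phi=\frac{F_i-F_{i-1}}{F_{i-1}+1/c},\quad
\psi=\frac{G_i-G_{i-1}}{G_{i-1}+1/c}.$$
Here $\phi$ is a mean-zero function of $u_i$ and $\psi$ is a mean-zero
function of $v_i$. So
$\E[2\phi\psi]=2\rho\langle\phi,\psi\rangle
\le\rho(\|\phi\|_2^2+\|\psi\|_2^2)$,
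and the quadratic term has conditional mean at most zero. The remainder is at
most $C(|F_i-F_{i-1}|^3+|G_i-G_{i-1}|^3)$, where $C\ge1$ depends only on $c$.
Take $\epsilon=1/(4Cc)$, use (\ref{eq:third}) and sum over $i$. This gives
$$\E J(F_R,G_R)\le J(\E f,\E g)+1/c.$$
The lemma follows, because $c^{2\rho}=\exp(2)<7.5$ and
$$ab\le J(a,b)\le c^{2\rho}(a+1/c)(b+1/c)\le7.5\,(ab+3/c)$$
on $[0,1]^2$. \qed
\end{proof}

\subsection{$\{-1,\lfloor\eta/c\rfloor\}$-MWEB}

We turn $\mathcal D$ into a graph by duplicating vertices and choosing edges
at random, as in Tan's product \cite{Tan08}. A multiplicative tail bound takes
the place of the additive one used there.

\begin{theorem}\label{thm:apxhard}
Assume SSEH and $\mathsf{RP\ne NP}$. For every sufficiently large rational
constant $c$, no polynomial time algorithm, even a randomized one,
approximates $\{-1,\lfloor\eta/c\rfloor\}$-MWEB within a factor of
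$2^{-23}c/\ln^2c$.
\end{theorem}

\begin{proof}
Let each side consist of $N=\lceil c\rceil$ copies of $V^{2R}$, so that
$\eta=N|V|^{2R}$. Join each row copy of $x$ to each column copy of $y$
independently with probability $c\eta\,\mathcal D(x,y)/(32N^2)$. This is at
most $c/(32N)\le1$. As $R$ is a constant, the construction takes polynomial
time.

For a pair $(A,B)$, let $f(x)$ be the fraction of the copies of $x$ that lie
in $A$, and define $g$ from $B$ in the same way. The mean of $e(A,B)$ is
$\bar e=(c\eta/32)\,\E_{\mathcal D}[f(x)g(y)]$. Since
$\eta/c\le q\le2\eta/c$,
$$\frac{c\eta}2\,\E f\,\E g\le\frac{|A||B|}q\le c\eta\,\E f\,\E g.$$

Consider the No case. As $e(A,B)$ is a sum of independent indicators,
$\E\exp(e(A,B))\le\exp(2\bar e)$. So $e(A,B)>2\bar e+2\eta$ has probability at
most $\exp(-2\eta)$. With probability $1-o(1)$ this happens for none of the
$4^\eta$ pairs. By Lemma~\ref{lem:sound}, every pair then has
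$$\Phi(A,B)\le\frac{c\eta}{16}\Bigl(8\,\E f\,\E g+\frac{24}c\Bigr)+2\eta
-\frac{c\eta}2\,\E f\,\E g<4\eta.$$

In the Yes case, let $A$ and $B$ consist of all copies of the tuples that have
a coordinate in $S$. Then $\E f=\E g\le2\lambda$. Before the permutations are
applied, the events $\{x_i,y_i\in S\}$ for $i\le R$ are independent. Each has
probability at least
$$\rho\|P1_S\|_2^2\ge\rho\langle1_S,P1_S\rangle^2/\delta\ge\rho\delta/2.$$
So $\E_{\mathcal D}[f(x)g(y)]\ge1-\exp(-\rho\lambda/2)\ge\rho\lambda/4$. By
Chebyshev's inequality, $e(A,B)\ge\bar e/2$ with probability $1-o(1)$, and
then
$$\Phi(A,B)\ge c\eta\Bigl(\frac{\rho\lambda}{256}-4\lambda^2\Bigr)
\ge\frac{c\eta\rho\lambda}{512}\ge\frac{2^{-21}c\eta}{\ln^2c}.$$

An algorithm with the stated ratio would thus distinguish the two cases of
Lemma~\ref{lem:sse}. This gives $\mathsf{NP\subseteq BPP}$, and hence
$\mathsf{RP=NP}$. \qed
\end{proof}

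\section{Two Matching Algorithms}

We now show that the threshold in part 2 of Theorem~\ref{thm:exacthard} and
the order of the ratio in Theorem~\ref{thm:apxhard} are best possible.

\subsection{An Exact Algorithm}

Let $k=\max\{0,\eta-t\}$. Let $H$ be the 2-core of $G$, that is, its largest
subgraph of minimum degree at least two. Call $z$ a {\it branch vertex} if
$\deg_Hz\ge3$. An optimal solution may omit many vertices, but it omits few
branch vertices.

\begin{lemma}\label{lem:core}
Suppose $k\le q/2$. Let $(A,B)$ be optimal, and let $Z$ be the set of vertices
of $H$ outside $A\cup B$. Then $\sum_{z\in Z}(\deg_Hz-2)\le8k^2/q$.
\end{lemma}

\begin{proof}
Let $Z$ have $x$ rows and $y$ columns and meet $f$ edges of $H$. Put
$\lambda=f-x-y$. The sum in the lemma is at most $2\lambda$. Since $f\ge2x$
and $f\ge2y$, we have $|x-y|\le\lambda$.

Write $|A|=q+a$ and $|B|=q+b$, so that $a+x\le k$ and $b+y\le k$. Adding $Z$
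to the solution adds at least $f$ edges and does not increase $\Phi$.
Therefore
$$q\lambda\le(a+x)(b+y)-ab.$$
If $a\ge0$, then $a,x\le k$ and $y\le k+\lambda$. The right side equals
$ay+(b+y)x\le2k^2+k\lambda$, so $\lambda\le4k^2/q$. The case $b\ge0$ is
symmetric. Now let $a,b<0$. If $a+x$ and $b+y$ are both negative, the right
side is at most $0$. Otherwise it is at most $k^2$. \qed
\end{proof}

We find the omitted branch vertices by random separation \cite{CCC06}, made
deterministic by universal sets \cite{NSS95}. These allow one to list, for $N$
items and any $s$, in time $2^{O(s)}poly(N)$, a family of red--blue colorings
in which every pattern occurs on every set of at most $s$ items.

\begin{theorem}\label{thm:exactalg}
$\{-1,t\}$-MWEB can be solved deterministically in time $2^{O(k^2/\eta)}$
times a polynomial in the input size, where $k=\max\{0,\eta-t\}$. In
particular, it is solvable in polynomial time if
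$t\ge\eta-O(\sqrt{\eta\log\eta})$.
\end{theorem}

\begin{proof}
If $k>q/2$, then $\eta<3k$ and exhaustive search is fast enough. So let
$k\le q/2$, which gives $\eta\le3q/2$.

Call two branch vertices {\it linked} if they are joined by a path in $G$ with
no inner branch vertex. Such a path lies in $H$, by the maximality of $H$, and
its inner vertices have degree two in $H$. So a branch vertex $z$ is linked to
at most $\deg_Hz$ others. Fix an optimal solution. Let $Z_1$ be the set of
branch vertices that it omits, and let $Z_2$ be the set of other branch
vertices linked to a member of $Z_1$. By Lemma~\ref{lem:core},
$$|Z_1|+|Z_2|\le\sum_{z\in Z_1}(1+\deg_Hz)
\le4\sum_{z\in Z_1}(\deg_Hz-2)\le48k^2/\eta.$$
We can therefore list, within the time bound, colorings of the branch vertices
among which one makes $Z_1$ red and $Z_2$ blue.

Given a coloring, call the components of $G$ minus the blue vertices
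{\it pieces}. Call a solution {\it consistent} if it contains all blue
vertices and, from each piece, either all or none of the branch vertices. If
$Z_1$ is red and $Z_2$ is blue, our optimal solution is consistent. Indeed, on
a path that starts in $Z_1$ and stays inside a piece, each branch vertex is
linked to the previous one and is not blue, so it lies in $Z_1$.

It remains to find a best consistent solution in polynomial time. Every
component of $G$ minus the branch vertices has at most one cycle, because its
2-core is connected and has maximum degree at most two. Fix a piece and one of
the two choices for its branch vertices. Credit each undecided vertex with its
number of neighbors that are already chosen. In each component of undecided
vertices, try both choices for one vertex of the cycle, if there is a cycle,
and use dynamic programming on the remaining forest. This gives, for every
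pair $(x,y)$, the largest number of edges gained by choosing $x$ rows and $y$
columns of the component.

Combine these tables by $(\max,+)$-convolution and add the contribution of the
chosen branch vertices of the piece. Keep the better of the two choices in
each entry. No edge joins two pieces, so the tables of the pieces can be
combined in the same way. After adding the blue vertices and the edges among
them, we know the largest $e(A,B)$ of a consistent solution for every pair
$(|A|,|B|)$. This yields a best consistent solution. \qed
\end{proof}

\subsection{An $O(c/\log^2c)$-Approximation}

Let $t\ge\lfloor\eta/c\rfloor$, so that $q>\eta/c$. This condition is
preserved when $c$ increases, so we may assume that $c$ exceeds a large
absolute constant. By Theorem~\ref{thm:exactalg} we may assume $q\le\eta$. Pad
both sides to size $\eta$.

Take the $\lfloor q/2\rfloor$ rows of largest degree together with all their
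neighbors. The value of this solution is at least half the total degree of
these rows. Do the same with columns, and let $\Phi_1$ be the better of the
two values. Delete all edges at the $2\lfloor q/2\rfloor$ selected vertices.
This removes at most $4\Phi_1$ edges and leaves a graph $G'$ of some maximum
degree $D$. If $D=0$ we have a 4-approximation, so let $D\ge1$. Write the
optimum of $G'$ as $\sigma D\eta$, where $0\le\sigma\le1$. The selected
vertices on one of the sides all had degree at least $D$. Hence
\begin{equation}\label{eq:greedy}
\max\Phi\le4\Phi_1+\sigma D\eta,\qquad
\Phi_1\ge\frac{\lfloor q/2\rfloor D}2\ge\frac{D\eta}{6c}.
\end{equation}
This already gives ratio $O(c)$. To gain the factor $\log^2c$, we must find a
good solution in $G'$ whenever $\sigma$ exceeds a large multiple of
$1/\log^2c$.

Below, $i$ ranges over rows and $j$ over columns. A bar denotes the average
over one side, and $\avg$ the average over all pairs $(i,j)$. Put
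$$L=\frac{\ln c}{20},\qquad\theta=\frac1{L^2},\qquad
K=\frac\eta{qD}\le c,\qquad
\M[\phi]=\frac1{D\eta}\sum_{ij\in E(G')}\phi_{ij}.$$
Thus $\M$ is a measure on edges of total mass at most $1$. The edges meeting a
fraction $p$ of the rows, or of the columns, have mass at most $p$. For
$f,g\in[0,1]^\eta$ let
$$\Psi(f,g)=\M[f_ig_j]-K\bar f\bar g.$$
On indicator vectors, $\Psi$ is the value in $G'$ divided by $D\eta$. As
$\Psi$ is bilinear, fractional vectors can be rounded without loss, one side
at a time.

We first apply the conditioning method of \cite{BRS11,RT12}.\footnote{As
usual, we suppress the arbitrarily small numerical errors in solving
semidefinite programs and in sampling Gaussians.}

\begin{lemma}\label{lem:sos}
If $\sigma\ge\theta$, then in time $\eta^{poly(c)}$ one can compute
$x,y\in[0,1]^\eta$ and vectors $u_i,v_j$ such that, with
$\kappa_{ij}=\langle u_i,v_j\rangle$,
$$\|u_i\|^2\le x_i,\qquad\|v_j\|^2\le y_j,\qquad\kappa_{ij}\ge-x_iy_j,$$
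$$\avg|\kappa_{ij}|\le c^{-3},\qquad\Psi(x,y)+\M[\kappa]\ge\sigma-\theta.$$
\end{lemma}

\begin{proof}
Let $\xi=c^{-3}$ and $r=\lceil\xi^{-4}\rceil$. Solve the sum-of-squares
relaxation of degree $2r+4$ for maximizing $\Psi(X,Y)$ over Boolean variables
$X_i,Y_j$. Successively choose random rows $i$, sample $X_i$ from its current
marginal, and condition on the outcome. At each of the first $r$ stages the
covariance matrix is positive semidefinite, and every pair of variables has a
true joint distribution. So the means $x_i,y_j$ and the Gram vectors $u_i,v_j$
of the covariance matrix satisfy the first three conditions.

Conditioning on $X_i$ lowers the variance of $Y_j$ in expectation by
$\kappa_{ij}^2/\mathrm{Var}(X_i)\ge\kappa_{ij}^2$, both sides being read as
$0$ if $X_i$ is constant. So at some stage the expectation of
$\avg\kappa_{ij}^2$ is at most $1/r$. At that stage, $\avg|\kappa_{ij}|>\xi$
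has probability at most $\xi$. The relaxed objective never exceeds $1$, and
its expectation is at least $\sigma>\xi$. Hence some outcome has
$\avg|\kappa_{ij}|\le\xi$ and objective at least $\sigma-\xi$. We find one by
enumeration. Its objective equals $\Psi(x,y)+\M[\kappa]-K\avg\kappa_{ij}$, and
$(K+1)\xi\le\theta$. \qed
\end{proof}

A {\it candidate} $(f,g,a,b)$ consists of $f,g\in[0,1]^\eta$ and vectors
$a_i,b_j$ with $\|a_i\|^2,\|b_j\|^2\le L$ and
$\avg|\langle a_i,b_j\rangle|\le c^{-2}$. Its {\it score} is
$$\M\bigl[f_ig_j\exp\langle a_i,b_j\rangle\bigr]-K\bar f\bar g.$$

\begin{lemma}\label{lem:round}
From a candidate of score at least $\theta$ one can find, in randomized
polynomial time and with high probability, a solution with
$\Psi\ge\theta/(4\sqrt c)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a standard Gaussian vector, and put
$$X_i=f_i\exp\bigl(\langle\Gamma,a_i\rangle-\|a_i\|^2/2\bigr),\qquad
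Y_j=g_j\exp\bigl(\langle\Gamma,b_j\rangle-\|b_j\|^2/2\bigr).$$
Then $\E[X_iY_j]=f_ig_j\exp\langle a_i,b_j\rangle$, and both $\E[X_i^2Y_j]$
and $\E[X_iY_j^2]$ are at most $\exp(3L)=c^{0.15}$. Since
$\exp(s)\le1+\exp(L)|s|$ for $|s|\le L$, we also have
$\E[\bar X\bar Y]\le\bar f\bar g+c^{-1.95}$.

Let $T=c^{1/4}$, $X_i'=\min\{X_i/T,1\}$ and $Y_j'=\min\{Y_j/T,1\}$. Then
$$X_iY_j-(X_i^2Y_j+X_iY_j^2)/T\le T^2X_i'Y_j'\le X_iY_j.$$
Therefore $T^2\,\E\Psi(X',Y')\ge\theta-2c^{-0.1}-c^{-0.95}\ge\theta/2$. As
$\Psi\le1$, we get $\Psi(X',Y')\ge\theta/(4\sqrt c)$ with probability at least
$\theta/(4\sqrt c)$. Repeat the experiment and round the best outcome. \qed
\end{proof}

\begin{lemma}\label{lem:four}
There is an absolute constant $K_0$ such that, if $\sigma>(K_0+3)\theta$, a
candidate of score at least $\theta$ can be computed in time
$\eta^{poly(c)}$.
\end{lemma}

\begin{proof}
We build at most four candidates from the output of Lemma~\ref{lem:sos}.
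Assuming that all their scores are below $\theta$, we show that
$\sigma\le(K_0+3)\theta$. In each candidate the inner products have absolute
value at most $(\ln c)|\kappa_{ij}|/\theta$, so the condition on their average
holds.

Put $N=-\Psi(x,y)$ and $s_{ij}=\kappa_{ij}/(x_iy_j+\theta)$. By
Lemma~\ref{lem:sos},
$$\sigma-\theta\le\M[x_iy_js_{ij}]+\theta\,\M[s]-N.$$
For $p>0$ let $\varphi_p(z)=\exp(-pz)$, an element of $L^2(0,\infty)$. Then
$\langle\varphi_p,\varphi_{p'}\rangle=1/(p+p')$. Define
$$a_i=\sqrt L\;u_i\otimes\varphi_{x_i},\qquad
b_j=\frac1{\sqrt L\,y_j}\;v_j\otimes\varphi_{\theta/y_j},$$
with $a_i=0$ if $x_i=0$ and $b_j=0$ if $y_j=0$. Then
$\langle a_i,b_j\rangle=s_{ij}$ and $\|a_i\|^2,\|b_j\|^2\le L/2$. The Gram
matrix of these vectors is explicit, so we can realize them in
$\mathbb R^{2\eta}$.

The first candidate is $(x,y,\sqrt2a,\sqrt2b)$. Its score is at least
$2\M[x_iy_js_{ij}]-N$. Hence
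\begin{equation}\label{eq:c1}
\sigma\le\tfrac32\theta+\theta\,\M[s]-N/2.
\end{equation}
The second candidate is $(1,1,a,b)$. It gives
\begin{equation}\label{eq:c2}
\M[\exp s]\le K+1.
\end{equation}
Let $I$ be the set of rows $i$ with
$\frac1D\sum_{j:\,ij\in E(G')}y_j\le K\bar y/2$. The left side has average at
most $\bar y$, so at most a fraction $2/K$ of the rows lie outside $I$. Let
$x'$ agree with $x$ on $I$ and vanish elsewhere. The third candidate is
$(x-x',y,0,0)$. Its score is $-N-\Psi(x',y)\ge-N+K\overline{x'}\bar y/2$.
Hence
\begin{equation}\label{eq:c3}
0\le K\overline{x'}\bar y/2\le N+\theta.
\end{equation}
If $K\le K_0$, then (\ref{eq:c1})--(\ref{eq:c3}) give
$\sigma\le(K_0+3)\theta$, as required.

Now let $K>K_0$ and $\Lambda=\ln K$. We choose $K_0\ge8$ so large that
$$\frac{2+2\Lambda^3(2\Lambda+1)}K\le\frac1\Lambda
\qquad\mbox{for all }K>K_0.$$
Every real $\phi$ satisfies $\phi\le\Lambda+\exp(\phi)/K$. So for every
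function $\phi$ on the edges and every edge set $F$,
\begin{equation}\label{eq:ent}
\M[\exp\phi]\le K+1\quad\Longrightarrow\quad
\M[\phi\,1_F]\le\Lambda\,\M[1_F]+2.
\end{equation}
In particular $\M[s]\le\Lambda+2$. If $N\ge2\theta\Lambda$, then (\ref{eq:c1})
gives $\sigma\le\frac72\theta$. So assume $N<2\theta\Lambda$. We may also
assume $\bar y>0$, since otherwise $\sigma\le\theta$.

Put $\beta=\Lambda\bar y$ and $\alpha=\theta/(\Lambda^2\beta)$. At most a
fraction $1/\Lambda$ of the columns have $y_j>\beta$. By (\ref{eq:c3}), the
fraction of rows with $x_i>\alpha$ is at most
$$\frac2K+\frac{\overline{x'}}\alpha
=\frac2K+\frac{\Lambda^3\,\overline{x'}\bar y}\theta
\le\frac{2+2\Lambda^3(2\Lambda+1)}K\le\frac1\Lambda.$$
Let $F$ be the set of edges with $x_i\le\alpha$ and $y_j\le\beta$. The other
edges have mass at most $2/\Lambda$. By (\ref{eq:ent}), they contribute at
most $4$ to $\M[s]$.

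The fourth candidate is $(1,1,a',b')$. Here $a_i'=\sqrt{L/\alpha}\,u_i$ if
$x_i\le\alpha$, $b_j'=\sqrt{L/\beta}\,v_j$ if $y_j\le\beta$, and all other
vectors are zero. On $F$ its inner products are $\Lambda\kappa_{ij}/\theta$.
So (\ref{eq:ent}) gives $\M[\kappa\,1_F]/\theta\le1+2/\Lambda\le2$. On $F$ we
also have $s_{ij}\le\kappa_{ij}/\theta+1$. This is clear if $\kappa_{ij}\ge0$.
Otherwise it holds because $s_{ij}<0$ and
$\kappa_{ij}\ge-x_iy_j\ge-\theta$. Thus $F$ contributes at most $3$ to
$\M[s]$, and $\M[s]\le7$. Now (\ref{eq:c1}) and (\ref{eq:c3}) give
$\sigma\le9\theta$. \qed
\end{proof}

\begin{theorem}\label{thm:apxalg}
For every constant $c\ge2$, a randomized polynomial time algorithm
approximates $\{-1,t\}$-MWEB with $t\ge\lfloor\eta/c\rfloor$ within a factor
of $O(c/\log^2c)$. The implied constant is absolute, and the degree of the
polynomial depends on $c$.
\end{theorem}

\begin{proof}
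Run the procedures above and return the best solution found. If
$\sigma\le(K_0+3)\theta$, then (\ref{eq:greedy}) shows that $\Phi_1$ is within
a factor $4+6c\sigma=O(c/\log^2c)$ of the optimum. Otherwise,
Lemmas~\ref{lem:round} and~\ref{lem:four} give a solution of value at least
$\theta D\eta/(4\sqrt c)$ in $G'$, and hence also in $G$. By
(\ref{eq:greedy}) and $\sigma\le1$, the ratio is then at most
$4+4\sqrt c/\theta=O(c/\log^2c)$. \qed
\end{proof}

\section{Concluding Remarks}

The hardness that Tan found for $t\le\eta^{1/2-\delta}$ persists, for exact
solution, almost up to $t=\eta$. Under ETH it ends at
$t=\eta-\Theta(\sqrt{\eta\log\eta})$. At $t=\lfloor\eta/c\rfloor$ the problem
has a constant approximation ratio, whose optimal order is $c/\log^2c$ under
SSEH and $\mathsf{RP\ne NP}$. Two questions remain.

1. Theorem~\ref{thm:exacthard} matches Theorem~\ref{thm:exactalg} at the
boundary of polynomial time. It does not show that the exponent $k^2/\eta$ is
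optimal for larger $k$. Is it? A reduction from sparse 3-coloring to Closed
Subset Sum with linearly many elements and polynomially bounded weights would
show this under ETH for $k=\eta^{1/2+\epsilon}$ and small $\epsilon$.

2. Theorem~\ref{thm:apxhard} needs SSEH and large $c$. Can SSEH be removed?
For which $c>1$, if any, does $\{-1,\lfloor\eta/c\rfloor\}$-MWEB have a
polynomial time approximation scheme?

\begin{thebibliography}{99}

\bibitem{AKS11} Austrin, P., Khot, S., Safra, M.: Inapproximability of vertex
cover and independent set in bounded degree graphs. Theory of Computing 7
(2011)

\bibitem{BRS11} Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite
programming hierarchies via global correlation. In: FOCS (2011)

\bibitem{CCC06} Cai, L., Chan, S.M., Chan, S.O.: Random separation: a new
method for solving fixed-cardinality optimization problems. In: IWPEC (2006)

\bibitem{DMN13} De, A., Mossel, E., Neeman, J.: Majority is stablest: discrete
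and SoS. In: STOC (2013). arXiv:1211.1001

\bibitem{FS97} Feige, U., Seltser, M.: On the densest $k$-subgraph problem.
Technical report, Weizmann Institute (1997)

\bibitem{GV18} Gillis, N., Vavasis, S.A.: On the complexity of robust PCA and
$\ell_1$-norm low-rank matrix approximation. Mathematics of Operations
Research 43 (2018). arXiv:1509.09236

\bibitem{HKMT06} Holzapfel, K., Kosub, S., Maa{\ss}, M.G., T\"aubig, H.: The
complexity of detecting fixed-density clusters. Discrete Applied Mathematics
154 (2006)

\bibitem{IPZ01} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have
strongly exponential complexity? Journal of Computer and System Sciences 63
(2001)

\bibitem{KS24} Konar, A., Sidiropoulos, N.D.: Optimal quasi-clique: hardness,
equivalence with densest-$k$-subgraph, and quasi-partitioned community mining.
In: AAAI (2024)

\bibitem{Man18} Manurangsi, P.: Inapproximability of maximum biclique
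problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set
Expansion Hypothesis. arXiv:1705.03581 (2017)

\bibitem{NSS95} Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and
near-optimal derandomization. In: FOCS (1995)

\bibitem{Pee03} Peeters, R.: The maximum edge biclique problem is NP-complete.
Discrete Applied Mathematics 131 (2003)

\bibitem{RS10} Raghavendra, P., Steurer, D.: Graph expansion and the Unique
Games Conjecture. In: STOC (2010)

\bibitem{RST12} Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between
expansion problems. In: CCC (2012). arXiv:1011.2586

\bibitem{RT12} Raghavendra, P., Tan, N.: Approximating CSPs with global
cardinality constraints using SDP hierarchies. In: SODA (2012)

\bibitem{Tan08} Tan, J.: Inapproximability of maximum weighted edge biclique
and its applications. In: TAMC (2008). arXiv:0704.0468

\bibitem{TSS02} Tanay, A., Sharan, R., Shamir, R.: Discovering statistically
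significant biclusters in gene expression data. Bioinformatics 18, Suppl.~1
(2002)

\end{thebibliography}

\end{document}
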